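\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbT}{\mathbb T}
\newcommand{\calC}{\mathcal C}
\newcommand{\calR}{\mathcal R}
\newcommand{\calK}{\mathcal K}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\sfC}{\mathsf C}
\newcommand{\sfH}{\mathsf H}
\newcommand{\sfm}{\mathsf m}

\title[Central Limit Theorems without Global Regularity]{Central Limit Theorems for Optimal Transport Maps\\ without Global Regularity}
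\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Manole, Balakrishnan, Niles-Weed and Wasserman proved a pointwise central limit theorem for the kernel plugin estimator of an optimal transport map on the flat torus. They require dimension $d\geq3$, densities of H\"older smoothness $s>2$, and a bandwidth $h$ between $n^{-1/(d+4)}$ and $n^{-1/(d+2s)}$. We extend their theorem to every closed Riemannian manifold of dimension $d\geq 2$ and to every $s>0$. No curvature condition is imposed, so the map being estimated may be discontinuous. The limit law holds at every point outside its singular set, which is closed and null. For $d\geq3$ we only need $nh^d\to\infty$, $nh^{d+2s}\to0$ and a nonnegative density estimate, and neither limit condition can be relaxed to a bound. The main new step shows that sampling noise can be transported along the singular set at negligible cost.
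\end{abstract}
\maketitle

\section{Introduction}

An optimal transport map rearranges one probability law into another with the least mean squared displacement. Statisticians use these maps to define multivariate quantiles and to compare distributions. The target law is usually known only through a sample, and error bars for the estimated map then require a limit law.

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d\geq2$, and let $P,Q$ be laws on $M$ with positive H\"older densities $p,q$. By \citet{mccann}, there is a unique optimal map $T_0$ from $P$ to $Q$ for the cost $c=\dist^2/2$. Given an i.i.d.\ sample $Y_1,\dots,Y_n$ from $Q$, let $\hat q_n$ be a kernel density estimator with bandwidth $h_n\to0$. The \emph{plugin estimator} $\hat T_n$ is the optimal map from $p$ to $\hat q_n$. Its fluctuations will have size
\begin{equation}\label{eq:sigma}
\sigma_n=\begin{cases}(nh_n^{d-2})^{-1/2},& d\geq3,\\ \big(\log(1/h_n)/n\big)^{1/2},& d=2.\end{cases}
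\end{equation}

\citet[Theorem 5]{manole} showed that $\sigma_n^{-1}(\hat T_n(x)-T_0(x))$ has a centered Gaussian limit when
\begin{equation}\label{eq:old}
M=\bbT^d,\quad d\geq3,\quad p,q\in\calC^s\text{ with }s>2,\quad h_n\asymp n^{-a}\text{ with }\tfrac1{d+2s}<a<\tfrac1{d+4}.
\end{equation}
They treated $d=2$ for uniform $P$ and $Q$, and left the general planar case open. We know of no later pointwise limit law for this estimator under weaker hypotheses; see the surveys of \citet{bmw} and \citet{delbarrio}, and the account in \citet{kono}.

Their proof uses the fact that on the torus both $T_0$ and $\hat T_n$ are diffeomorphisms. This is special to that geometry. As soon as $M$ has a negative sectional curvature somewhere, there are smooth positive densities whose optimal map is discontinuous \citep{loeper}. In general one knows only that $T_0$ is a diffeomorphism on an open \emph{regular set} of full measure \citep{dpf}. We show that this is enough.

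\begin{theorem*}[Informal]
Let $d\geq2$ and $s>0$. Let $p$ be H\"older continuous and $q\in\calC^s$. Suppose that $h_n^{s+1}=o(\sigma_n)$, that $\sigma_n=o(h_n)$, and that $\hat q_n\geq0$ with probability tending to one. Then at every regular point $x$ of $T_0$,
\[
\sigma_n^{-1}\exp_{T_0(x)}^{-1}\big(\hat T_n(x)\big)\overset{w}{\longrightarrow}N(0,\Sigma(x)),
\]
for an explicit positive definite $\Sigma(x)$.
\end{theorem*}

The precise statement is Theorem~\ref{thm:clt}. It weakens each of the four hypotheses in \eqref{eq:old}. On the torus every point is regular, so the theorem contains that of \citet{manole} and settles their planar problem. For $d\geq3$ the bandwidth conditions read $nh_n^{d+2s}\to0$ and $nh_n^d\to\infty$. These are the classical conditions for asymptotic normality of $\hat q_n$ itself.

Several related problems have been studied for globally regular maps. \citet{gs} and \citet{caja} differentiate the optimal map with respect to the densities. \citet{gms} and \citet{kono} obtain root-$n$ limits, in low dimension, for potentials and for integral functionals of empirical maps. For the uniform matching problem, \citet{agt} approximate the planar map in $L^2$, and \citet{gh} prove a Gaussian limit for local averages of the displacement. \citet{xu} expands the mean planar matching cost between distinct laws. None of these results concerns the limit law of the map at a point.

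We now describe the proof. Formally, the error $\hat T_n-T_0$ is governed by the equation
\begin{equation}\label{eq:formal}
-\dv(qH^{-1}\nabla v)=\hat q_n-q,
\end{equation}
where on the torus $H$ is the Hessian of the dual Brenier potential. There are two difficulties.

The first is global. In general $H$ is only a matrix-valued measure, so \eqref{eq:formal} degenerates on the singular set, and noise there could affect $\hat T_n(x)$ at order $\sigma_n$. We replace $qH^{-1}$ by a uniformly elliptic field $A$ which agrees with it on most of the regular set. Moving mass along the flux $A\nabla v$ couples $Q$ with the estimated law, at a cost which is quadratic in the flux and weighted by $H$. By the theorem of \citet{alberti}, the singular part of $H$ has rank one. We can therefore choose $A$ so that the flux is almost orthogonal to the single expensive direction. The resulting coupling is nearly optimal, and this forces $\hat T_n$ to follow the linear prediction in $L^2$ on the regular set.

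The second difficulty is to pass from $L^2$ to a point. Under our conditions $\hat q_n$ need not converge uniformly, so we cannot appeal to H\"older estimates for $\hat T_n$. We use instead a blow-up argument at the scale of the displacement, together with the J\"orgens--Calabi--Pogorelov theorem.

Some ingredients are borrowed. The reduction to a linear equation and the freezing of its coefficients follow \citet{manole}. Coupling by a flow along $(1-t)q+t\hat q_n$ follows \citet{ast} and \citet{ledoux}. Deducing a linear approximation from a nearly optimal competitor is the idea of \citet{agt} and \citet{gho}, and measuring the error through the duality gap goes back to stability bounds such as those of \citet{plugin}. Expanding the pushforward identity against test functions appears in \citet{gms} and \citet{kono}. The blow-up is in the style of \citet{simon}.

\subsection{Outline}
Section~\ref{sec:main} states our results. Section~\ref{sec:local} contains the deterministic passage from $L^2$ to a point. Section~\ref{sec:bv} studies the linear equation, and Section~\ref{sec:global} carries out the global step. Section~\ref{sec:proofs} combines these, and Section~\ref{sec:disc} discusses what is not covered. The appendix collects estimates for elliptic equations and convex functions.

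\subsection{Notation}
Volume is denoted by $dy$ or $|\cdot|$, averages by $\fint$, and balls by $B(y,r)$. We write $\log_y=\exp_y^{-1}$. The space $\calC^s_+$ consists of the positive functions in the H\"older space $\calC^s(M)$, and $[\cdot]_{\alpha,B}$ is the H\"older seminorm on $B$. The Fourier transform on $T_yM$ is $\calF[f](\xi)=\int f(a)e^{-2\pi i\langle a,\xi\rangle}da$. Tangent vectors at different points are compared through a fixed embedding of $M$ in a Euclidean space. Constants $C$, and those implicit in $\lesssim$, do not depend on $n$. We often drop the index of $h_n$ and $\sigma_n$.

Unless stated otherwise, charts are chosen so that volume is Lebesgue measure. In a chart, $\nabla v$ is the vector of partial derivatives, $H$ has lower indices and $A$ has upper indices. The expressions $\dv(A\nabla v)$ and $H^{-1}\nabla v$ then keep their Euclidean form.

Throughout we fix $s>0$ with $s\notin\mathbb N$, and exponents $\alpha,\beta$ with
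\[
0<\alpha\leq s,\qquad s+\alpha<\lceil s\rceil,\qquad\beta=\alpha/4.
\]
We always assume that $p\in\calC^\alpha_+$ and $q\in\calC^s_+$. Since $\alpha$ may be arbitrarily small, $p$ is an arbitrary positive H\"older density.

\subsection{Background on the Riemannian Optimal Transport Problem}
The following facts can be found in \citet{mccann}, \citet{cms} and \citet[Chapters 5 and 10]{villani}. For any law $Q'$ on $M$ there are potentials satisfying
\[
\varphi(x)=\sup_y\{-c(x,y)-\psi(y)\},\qquad\psi(y)=\sup_x\{-c(x,y)-\varphi(x)\},
\]
whose \emph{gap} $D(x,y)=c(x,y)+\varphi(x)+\psi(y)\geq0$ vanishes on the support of the unique optimal coupling of $P$ and $Q'$. In a chart, $c(x,\cdot)$ is Lipschitz and semiconcave, uniformly in $x$. Hence potentials are Lipschitz and semiconvex, uniformly in $Q'$. If $\varphi$ is differentiable at $x$, then $\exp_x\nabla\varphi(x)$ is the only zero of $D(x,\cdot)$, and this defines the optimal map. The same holds for $\psi$. We write $\varphi_0,\psi_0,D_0$ when $Q'=Q$.

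We call a point \emph{regular} if it has a neighborhood on which $\varphi_0$ is $\calC^{2+\alpha}$, $T_0$ is a diffeomorphism, and $T_0(x)$ is not in the cut locus of $x$. Let $\calR$ be the open set of regular points.

\begin{theorem}[{\citealp[Theorem 1.4]{dpf}}]\label{thm:dpf}
If $p,q\in\calC^\alpha_+$, then $T_0$ is a $\calC^{1+\alpha}_{\rm loc}$ diffeomorphism between the complements of two closed null subsets of $M$.
\end{theorem}

For almost every $x$, the point $T_0(x)$ is not in the cut locus of $x$ \citep[Proposition 4.1]{cms}, and then $\nabla\varphi_0(x)=-\nabla_xc(x,T_0x)$. Thus $M\setminus\calR$ is null, and so is the complement of the open set $\calR'=T_0(\calR)$. On the flat torus, $\calR=M$ \citep{cordero}.

Let $S_0$ be a local inverse of $T_0$ on $\calR'$. Then $\psi_0(y)=-c(S_0y,y)-\varphi_0(S_0y)$ is differentiable, with $\nabla\psi_0(y)=-\nabla_yc(S_0y,y)$. Hence $\psi_0\in\calC^{2+\alpha}_{\rm loc}(\calR')$, and $S_0y$ is the only zero of $D_0(\cdot,y)$. In particular $S_0:\calR'\to\calR$ is globally defined. For $y\in\calR'$ set
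\begin{equation}\label{eq:H}
H(y)=\nabla^2_{y'}D_0(S_0y,y')\big|_{y'=y}=-\nabla^2_{yx}c(S_0y,y)\,\nabla S_0(y).
\end{equation}
The second expression comes from differentiating the formula for $\nabla\psi_0$. The first is nonnegative and the second is invertible, so $H$ is positive definite. It is locally $\calC^\alpha$. Writing $|a|_H^2=\langle H(y)a,a\rangle$, we have, locally uniformly on $\calR'$,
\begin{equation}\label{eq:taylor}
D_0(S_0y,\exp_ya)=\tfrac12|a|_H^2+O(|a|^{2+\alpha}).
\end{equation}

\begin{lemma}\label{lem:consistency}
Let $Q_k\to Q$ weakly, with gaps $D_k$. For every compact $\calK\subset\calR'$,
\begin{align*}
\sup\{\dist(y,y'):y\in\calK,\ D_k(S_0y,y')=0\}&\to0,\\
\sup\{\dist(x,S_0y):y\in\calK,\ D_k(x,y)=0\}&\to0.
\end{align*}
\end{lemma}
\begin{proof}
Along subsequences, the normalized potentials converge uniformly to a conjugate pair $(\varphi,\psi)$, and the optimal couplings converge to that of $P$ and $Q$. The limiting gap vanishes at $(S_0y,y)$ for $y\in\calR'$, so $\nabla\psi=\nabla\psi_0$ almost everywhere. Hence $D_k\to D_0$ uniformly. The claims follow by compactness, since $D_0(S_0y,\cdot)$ and $D_0(\cdot,y)$ each have a single zero.
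\end{proof}

\section{Main Results}\label{sec:main}

We use the following kernels.

\smallskip\noindent\textbf{Condition K.} The function $K\in\calC_c^\infty(TM)$ is invariant under the geodesic flow. For each $z\in M$, its restriction $K_z$ to $T_zM$ integrates to one and has vanishing moments of orders $1,\dots,\lceil s\rceil$.
\smallskip

On any manifold one may take $K_z(a)$ to be a fixed function of $|a|$. On the torus one may take any smooth compactly supported kernel with these moments, which includes every kernel allowed by \citet{manole}. For small $h$, define $\hat q_n$ by
\begin{equation}\label{eq:kde}
\int_Mg\,\hat q_n=\frac1n\sum_{i=1}^n\int_{T_{Y_i}M}g\big(\exp_{Y_i}(ha)\big)K_{Y_i}(a)\,da,\qquad g\in\calC(M).
\end{equation}
This is the estimator of \citet{pelletier}, and on the torus it is the usual convolution.

On the event $\Omega_n=\{\hat q_n\geq0\}$, let $\hat Q_n$ be the law with density $\hat q_n$ and let $\hat D_n$ be its gap. We let $\hat T_n(x)$ be any measurable choice of a zero of $\hat D_n(x,\cdot)$. On the torus, when $\hat q_n>0$, this is the continuous optimal map. Off $\Omega_n$ the definition is irrelevant. The error of the estimator is recorded by
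\[
w_n(y)=\log_y\hat T_n(S_0y),\qquad y\in\calR'.
\]

\noindent\textbf{Condition H.} We have $h_n\to0$, $\sigma_n=o(h_n)$, $h_n^{s+1}=O(\sigma_n)$, and $\bbP(\Omega_n)\to1$.
\smallskip

The last requirement is automatic if $K\geq0$. It also holds for every $K$ if $nh^d/\log(1/h)\to\infty$, because Bernstein's inequality on a net of mesh $h^{d+2}$ then gives $\|\hat q_n-q\|_\infty\to0$ in probability. In particular, for $d=2$ it follows from $\sigma_n=o(h_n)$.

\subsection{Linearization of the Monge--Amp\`ere Equation}
We call $A$ \emph{admissible} if it is a $\calC^\alpha$ field of symmetric positive definite matrices on all of $M$. Let $L_Av=-\dv(A\nabla v)$. For bounded $f$, let $L_A^{-1}f\in\calC^{1+\alpha}$ be the mean-zero weak solution of $L_Av=f-\fint_Mf$.

\begin{theorem}\label{thm:lin}
Assume Conditions K and H. Assume also that $h_n^{s+1}=o(\sigma_n)$ or that $\calR=M$. Let $y\in\calR'$, and let $A$ be any admissible field which equals $qH^{-1}$ near $y$. Then
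\[
w_n(y)=H(y)^{-1}\nabla L_A^{-1}[\hat q_n-q](y)+o_p(\sigma_n).
\]
\end{theorem}

Since $A$ is arbitrary away from $y$, the singular set has no first-order effect on the estimator at a regular point.

\subsection{Pointwise Convergence Rate}
The rate of convergence does not require undersmoothing.

\begin{proposition}\label{prop:rate}
Under Conditions K and H, $\dist(\hat T_n(x),T_0(x))=O_p(\sigma_n)$ for every $x\in\calR$.
\end{proposition}

For $d\geq3$ and $h_n\asymp n^{-1/(d+2s)}$, this rate is $n^{-(s+1)/(d+2s)}$. On the torus and for $s>2$, \citet[Proposition 4]{manole} obtain it up to an arbitrarily small loss in the exponent. Their bound is in expectation, whereas ours is in probability.

\subsection{Pointwise Central Limit Theorem}
We now state the main theorem.

\begin{theorem}\label{thm:clt}
Let $d\geq2$, $p\in\calC_+^\alpha$ and $q\in\calC^s_+$. Assume Conditions K and H, and that $h_n^{s+1}=o(\sigma_n)$. Then for every $x\in\calR$,
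\begin{equation}\label{eq:clt}
\sigma_n^{-1}\log_{T_0(x)}\hat T_n(x)\overset{w}{\longrightarrow}N(0,\Sigma(x)).
\end{equation}
Here, with $y=T_0(x)$ and $H=H(y)$, the covariance is the positive definite matrix
\[
\Sigma(x)=\begin{cases}
\displaystyle\frac{\det H}{q(y)}\int_{T_yM}\xi\xi^\top\frac{|\calF[K_y](H\xi)|^2}{4\pi^2\langle H\xi,\xi\rangle^2}\,d\xi,&d\geq3,\\[2.5ex]
\displaystyle\frac{\sqrt{\det H}}{4\pi q(y)}\,H^{-1},&d=2.
\end{cases}
\]
The convergence holds jointly at finitely many distinct regular points, with independent limits.
\end{theorem}

On the torus, $H=(\nabla T_0(x))^{-1}$ and $\det H/q(y)=1/p(x)$, so for $d\geq3$ we recover the covariance of \citet{manole}. For $d=2$ the limit does not depend on $K$. It reduces to their value $I_2/4\pi$ when both laws are uniform.

\subsection{Failure at the Endpoints}
For $d\geq3$, neither bandwidth condition can be relaxed to a bound, even on the torus.

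\begin{proposition}\label{prop:sharp}
Let $M=\bbT^d$ with $d\geq3$, and let $K$ be a convolution kernel satisfying Condition K.
\begin{enumerate}
\item[(i)] Let $K\geq0$ and let $P=Q$ be uniform. There is $c_0>0$ such that \eqref{eq:clt} fails whenever $\liminf_nnh_n^d<c_0$.
\item[(ii)] Suppose that $m_K=\int|a_1|^{s+1}K(a)\,da\neq0$. There is $p=q\in\calC^s_+$ such that \eqref{eq:clt} fails at $x=0$ whenever $nh_n^{d+2s}$ has a positive finite limit.
\end{enumerate}
\end{proposition}

\section{Local Linearization of the Monge--Amp\`ere Equation}\label{sec:local}

This section is deterministic. Fix a chart centered at a point of $\calR'$, and a coordinate ball $B=B(0,r_0)$. We take $r_0$ so small that $3\bar B\subset\calR'$, that $S_0(3\bar B)$ lies in a chart, and that $c$ is smooth near $S_0(3\bar B)\times3\bar B$. Let $A$ be admissible and equal to $qH^{-1}$ on $3B$.

Let $q_n$ be bounded probability densities whose laws converge weakly to $Q$, with potentials $\varphi_n$ and gaps $D_n$. Let $T_n(x)$ be a measurable choice of a zero of $D_n(x,\cdot)$. In this section only, we put
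\[
w_n(y)=T_n(S_0y)-y\quad(y\in2B),\qquad v_n=L_A^{-1}[q_n-q].
\]
By Lemma~\ref{lem:consistency}, $w_n\to0$ uniformly. This $w_n$ differs from $\log_yT_n(S_0y)$ by $O(|w_n|^2)$.

\begin{proposition}\label{prop:local}
Let $\sigma_n\to0$ be any positive sequence, and suppose that
\begin{equation}\label{eq:localhyp}
\begin{gathered}
\|w_n\|_{L^2(2B)}+\|\nabla v_n\|_{L^2(2B)}+|\nabla v_n(0)|=O(\sigma_n),\\
\sup_{y\in B\setminus\{0\}}|y|^{-\beta}|\nabla v_n(y)-\nabla v_n(0)|=o(\sigma_n^{1-\beta}).
\end{gathered}
\end{equation}
Then
\[
|H(0)w_n(0)-\nabla v_n(0)|\leq C\|Hw_n-\nabla v_n\|_{L^2(B)}+o(\sigma_n).
\]
\end{proposition}

We assume \eqref{eq:localhyp} for the rest of the section. Let $u_n=(\varphi_n-\varphi_0)\circ S_0$ and $z_n=u_n-v_n$. At $x=S_0y$, the vector $\nabla_xc(x,y)-\nabla_xc(x,y+w_n(y))$ is a subgradient of $\varphi_n-\varphi_0$, and its length is comparable to $|w_n(y)|$. By \eqref{eq:H}, it follows that
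\begin{equation}\label{eq:gradu}
\nabla u_n=Hw_n+O(|w_n|^2)\quad\text{a.e.\ on }2B.
\end{equation}
The functions $\varphi_n-\varphi_0$ are uniformly semiconvex on $S_0(2B)$. Apply \eqref{eq:convex1} to $\varphi_n-\varphi_0+C|\cdot-x|^2$ on a ball of radius $r$ about $x$. This gives $|w_n(y)|\lesssim r^{-d/2}\sigma_n+r$ for $y\in\frac32B$. Choosing $r=\sigma_n^{2/(d+2)}$, we obtain
\begin{equation}\label{eq:crude}
\bar\mu_n:=\sup_{\frac32B}|w_n|=O\big(\sigma_n^{2/(d+2)}\big).
\end{equation}
In particular,
\begin{equation}\label{eq:z}
\|\nabla z_n\|_{L^2(B)}=\|Hw_n-\nabla v_n\|_{L^2(B)}+o(\sigma_n)=O(\sigma_n).
\end{equation}

\subsection{A Blow-up Lemma}
We first prove the estimate at points around which $w_n$ is known to grow slowly.

\begin{lemma}\label{lem:blowup}
Let $B(y_n,\rho_n)\subset B$ and $\mu_n>0$, with $\mu_n+\bar\mu_n=o(\rho_n)$. Assume the following.
\begin{enumerate}
\item[(a)] For a constant $\Lambda$, $|w_n(y)|\leq\Lambda\mu_n(1+|y-y_n|/\mu_n)^\beta$ on $B(y_n,\rho_n)$.
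\item[(b)] We have $|\nabla v_n(y_n)|=O(\mu_n)$, and $\sup_{B(y_n,\lambda\mu_n)}|\nabla v_n-\nabla v_n(y_n)|=o(\mu_n)$ for each $\lambda>0$.
\end{enumerate}
Then $|H(y_n)w_n(y_n)-\nabla v_n(y_n)|\leq C\rho_n^{-d/2}\|\nabla z_n\|_{L^2(B)}+o(\mu_n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:consistency}, for large $n$ all mass arriving in $B$ comes from $S_0(\frac32B)$. There $|w_n|\leq\bar\mu_n<\rho_n/2$. Hence every $G\in\calC^1$ supported in $B(y_n,\rho_n/2)$ satisfies
\begin{equation}\label{eq:mass}
\int_{B(y_n,\rho_n)}\big[G(y+w_n(y))-G(y)\big]q(y)\,dy=\int G\,(q_n-q)=\int\langle A\nabla v_n,\nabla G\rangle.
\end{equation}

\noindent\textbf{Step 1: The displacement is nearly constant at scale $\mu_n$.} We claim that for each $\lambda$,
\begin{equation}\label{eq:flat}
\sup_{B(y_n,\lambda\mu_n)}|w_n-w_n(y_n)|=o(\mu_n).
\end{equation}
It suffices to argue along subsequences, so assume $y_n\to y_*$ and let $H_*=H(y_*)$. Define
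\[
b_n(a)=a+\frac{w_n(y_n+\mu_na)}{\mu_n},\qquad F_n(a)=\frac{u_n(y_n+\mu_na)-u_n(y_n)}{\mu_n^2}+\frac12\langle H_*a,a\rangle.
\]
By (a) and \eqref{eq:gradu}, the $F_n$ are locally uniformly Lipschitz. We may assume that they converge locally uniformly on $\bbR^d$ to some $F$.

For $y'=y+w_n(y)$ we have $D_n(S_0\tilde y,y')\geq0=D_n(S_0y,y')$, which means
\[
u_n(\tilde y)-u_n(y)\geq D_0(S_0y,y')-D_0(S_0\tilde y,y').
\]
After rescaling, \eqref{eq:taylor} turns this into
\[
F_n(\tilde a)\geq F_n(a)+\langle H_*b_n(a),\tilde a-a\rangle-o(1),
\]
locally uniformly in $a,\tilde a$. Thus $F$ is convex, and for bounded $a_n$ every limit point of $(a_n,H_*b_n(a_n))$ lies in the graph of $\partial F$. In particular $b_n\to H_*^{-1}\nabla F$ almost everywhere.

Take $G=\phi((\cdot-y_n)/\mu_n)$ in \eqref{eq:mass}, with $\phi\in\calC_c^\infty(\bbR^d)$, and divide by $\mu_n^d$. The right side tends to zero, by (b) and because $\int\nabla\phi=0$. By (a), the rescaled integrand on the left is supported in a fixed ball. Hence $\int\phi(H_*^{-1}\nabla F)=\int\phi$, so $H_*^{-1}\nabla F$ preserves Lebesgue measure. The slopes which belong to the subdifferentials of two distinct points form a null set. Therefore $|\partial F(Z)|=\det(H_*)|Z|$ for every Borel set $Z$.

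The J\"orgens--Calabi--Pogorelov theorem states that a convex function on $\bbR^d$ with this property is a quadratic polynomial (see \citealp{caffli} and \citealp[Chapter 4]{figalli}). By (a), the affine map $H_*^{-1}\nabla F(a)-a$ grows sublinearly, so it is constant. Since $F$ is differentiable, the statement about limit points shows that $b_n(a)-a$ converges to this constant locally uniformly. This proves \eqref{eq:flat}.

\smallskip\noindent\textbf{Step 2: Local averages.} Fix a large $\lambda$, and put $\ell=\lambda\mu_n$ and $R(y)=\ell+|y-y_n|$. Let $E$ be a unit vector $e$ times a standard mollifier of radius $\ell$ centered at $y_n$. By \eqref{eq:gradu}, \eqref{eq:flat} and (b), uniformly in $e$,
\begin{equation}\label{eq:avg}
\int\langle E,\nabla z_n\rangle=\langle e,H(y_n)w_n(y_n)-\nabla v_n(y_n)\rangle+o(\mu_n).
\end{equation}
Let $g=L_A^{-1}[-\dv E]$. Let $\zeta$ be a standard cutoff which equals one on $B(y_n,\rho_n/4)$ and is supported in $B(y_n,\rho_n/2)$. By Lemma~\ref{lem:green}(i), both $g$ and $G=\zeta g$ satisfy \eqref{eq:green}. Let $\bar z_n$ be the mean of $z_n$ over $B(y_n,\rho_n)$. Testing the equation for $g$ with $\zeta(z_n-\bar z_n)$ gives
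\[
\int\langle E,\nabla z_n\rangle=\int\langle A\nabla z_n,\nabla G\rangle-\int g\langle A\nabla\zeta,\nabla z_n\rangle+\int(z_n-\bar z_n)\langle A\nabla g,\nabla\zeta\rangle.
\]
By \eqref{eq:green} and the Poincar\'e inequality, the last two terms are bounded by
\[
C\rho_n^{-d}\int_{B(y_n,\rho_n)}|\nabla z_n|\leq C\rho_n^{-d/2}\|\nabla z_n\|_{L^2(B)}.
\]
For the first term, (a) gives $|w_n|\leq\Lambda\mu_n^{1-\beta}R^\beta\leq\Lambda\lambda^{\beta-1}R$. For large $\lambda$ we may thus use \eqref{eq:green} to expand $G(y+w_n)$ in \eqref{eq:mass}. Since $A\nabla u_n=qw_n+O(|w_n|^2)$, we find
\begin{align*}
\Big|\int\langle A\nabla z_n,\nabla G\rangle\Big|&\lesssim\int_{B(y_n,\rho_n)}\Big(\frac{|w_n|^{1+\alpha}}{R^{d+\alpha}}+\frac{|w_n|^2}{R^d}\Big)\\
&\lesssim\mu_n^{(1-\beta)(1+\alpha)}\ell^{\beta(1+\alpha)-\alpha}\leq\lambda^{-\alpha/2}\mu_n.
\end{align*}
Here we used $\beta(1+\alpha)\leq\alpha/2$, and the constants do not depend on $\lambda$. Combine these bounds with \eqref{eq:avg}, let $n\to\infty$, and then let $\lambda\to\infty$.
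\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
For $y\in B$ let $\delta(y)=1-|y|/r_0$ and
\[
\omega_m(y)=m^{1-\beta}(m+|y|)^\beta\delta(y)^{-d}.
\]
Let $m_n$ be the least $m\geq\sigma_n$ such that $|w_n|\leq\omega_m$ on $B$. If $m_n=O(\sigma_n)$, then Lemma~\ref{lem:blowup} applies with $y_n=0$, $\mu_n=\sigma_n$ and $\rho_n=r_0/2$, and the proposition follows from \eqref{eq:z}.

Suppose instead that $m_n/\sigma_n\to\infty$ along a subsequence. Since $\omega_{m/2}\geq\omega_m/2$, minimality provides $y_n\in B$ with
\begin{equation}\label{eq:pick}
|w_n(y_n)|>\mu_n/2,\qquad\text{where }\mu_n=\omega_{m_n}(y_n).
\end{equation}
Let $\delta_n=\delta(y_n)$ and $\rho_n=r_0\delta_n/2$. We check the hypotheses of Lemma~\ref{lem:blowup}.

First, $m_n\delta_n^{-d}\leq\mu_n\leq2\bar\mu_n$. By \eqref{eq:crude}, $(\bar\mu_n/\delta_n)^d\leq2\bar\mu_n^{d+1}/\sigma_n\to0$. So $\mu_n+\bar\mu_n=o(\rho_n)$.

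Next, $\mu_n\lesssim m_n+|y_n|$. This follows from the definition of $\mu_n$ if $|y_n|\leq r_0/2$, and from $\mu_n\to0$ otherwise. On $B(y_n,\rho_n)$ we have $\delta\geq\delta_n/2$, so
\[
|w_n(y)|\leq2^d\mu_n\Big(1+\frac{|y-y_n|}{m_n+|y_n|}\Big)^\beta,
\]
which gives (a). Finally, on $B(y_n,\lambda\mu_n)$, hypothesis \eqref{eq:localhyp} yields
\[
|\nabla v_n(y)|\lesssim\sigma_n^{1-\beta}(\sigma_n+|y|)^\beta\leq C_\lambda(\sigma_n/m_n)^{1-\beta}\mu_n=o(\mu_n),
\]
which gives (b).

By \eqref{eq:z}, $\rho_n^{-d/2}\|\nabla z_n\|_{L^2(B)}\lesssim\delta_n^{-d}\sigma_n\leq(\sigma_n/m_n)\mu_n$. The lemma therefore gives $|w_n(y_n)|=o(\mu_n)$, contradicting \eqref{eq:pick}.\qed

\section{Bias and Variance Bounds}\label{sec:bv}

In this section and the next we assume Conditions K and H. Here $A$ is any admissible field, and constants may depend on it. We write $q_h=\bbE\hat q_n$ and
\[
v_n=L_A^{-1}[\hat q_n-q],\qquad W_n=q^{-1}A\nabla v_n.
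\]
Lemma~\ref{lem:green} provides a kernel $\Theta_y$ such that $\nabla L_A^{-1}f(y)=\int\Theta_yf$.

\begin{lemma}\label{lem:bias}
We have $\|q_h-q\|_\infty\lesssim h^s$ and $\|\nabla L_A^{-1}[q_h-q]\|_\infty\lesssim h^{s+1}$. Moreover, for $g\in\calC^{1+\alpha}$,
\begin{equation}\label{eq:weakbias}
\Big|\int g\,(q_h-q)\Big|\lesssim h^{s+1+\alpha}\|g\|_{\calC^{1+\alpha}}|\supp g|.
\end{equation}
\end{lemma}

The limiting covariance of $W_n(y)/\sigma_n$ will be the following continuous function of $y$ and $A=A(y)$:
\begin{equation}\label{eq:CA}
\sfC_A(y)=\begin{cases}
\displaystyle\frac1{q(y)}\int_{T_yM}(A\xi)(A\xi)^\top\frac{|\calF[K_y](\xi)|^2}{4\pi^2\langle A\xi,\xi\rangle^2}\,d\xi,&d\geq3,\\[2.5ex]
\displaystyle\frac{A}{4\pi q(y)\sqrt{\det A}},&d=2.
\end{cases}
\end{equation}
We measure the size of the noise around $y$ by
\[
N_n(y)=|\nabla v_n(y)|+\sup_{z\neq y}\frac{|\nabla v_n(z)-\nabla v_n(y)|}{(\dist(y,z)/h)^\beta}+h\sup_{B(y,h)}|\hat q_n-q|.
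\]

\begin{lemma}\label{lem:var}
Let $\bar W_n=(W_n-\bbE W_n)/\sigma_n$.
\begin{enumerate}
\item[(i)] Uniformly over $y\in M$ and unit vectors $e$, we have $\Cov\bar W_n(y)\to\sfC_A(y)$ and $\bbE\langle\bar W_n(y),e\rangle^4\leq3\langle\sfC_A(y)e,e\rangle^2+o(1)$.
\item[(ii)] For distinct $y_1,\dots,y_k$, the vectors $\bar W_n(y_j)$ converge jointly in law to independent $N(0,\sfC_A(y_j))$ vectors.
\item[(iii)] For each $r\geq1$, $\sup_y\bbE N_n(y)^r\lesssim\sigma_n^r$.
\item[(iv)] $\bbE\|v_n\|_{L^2}^2=o(\sigma_n^2)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:bias}}
The geodesic flow preserves both $K$ and the Liouville measure $da\,dz$ on $TM$. Hence \eqref{eq:kde} gives $q_h(y)=\int q(\exp_y(-ha))K_y(a)\,da$. The first bound follows by Taylor expansion.

For \eqref{eq:weakbias}, we may assume by mollification that $g$ is smooth. Let
\[
F(t)=\int_{TM}g(\exp_zta)\,q(z)K_z(a)\,da\,dz,
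\]
so that the quantity to be bounded is $F(h)-F(0)$. By invariance,
\[
F(t_1+t_2)=\int_{TM}g(\exp_zt_1a)\,q(\exp_z(-t_2a))K_z(a)\,da\,dz.
\]
In a finite difference of $F$ of order $2+\lceil s\rceil$ and step $\tau$, we can therefore place two differences on $g$ and the rest on $q$. The integrand vanishes outside a set of $|K|\,da\,dz$-measure $C|\supp g|$. The difference is thus at most $C|\tau|^{s+1+\alpha}\|g\|_{\calC^{1+\alpha}}|\supp g|$.

Since $\lceil s\rceil<s+1+\alpha<\lceil s\rceil+1$, the characterization of H\"older spaces by differences \citep[Section 2.5]{triebel} gives $\|F\|_{\calC^{s+1+\alpha}(\bbR)}\lesssim\|g\|_{\calC^{1+\alpha}}|\supp g|$. The moment conditions imply $F^{(k)}(0)=0$ for $1\leq k\leq\lceil s\rceil$. This proves \eqref{eq:weakbias}.

Finally, split $\Theta_y$ by a smooth dyadic partition of unity about $y$. The piece supported in $B(y,2h)$ has $L^1$ norm $O(h)$, so it contributes $O(h^{s+1})$ to $\int\Theta_y(q_h-q)$. By \eqref{eq:green}, the piece at distance $r=2^kh$ has $\calC^{1+\alpha}$ norm $O(r^{-d-\alpha})$. By \eqref{eq:weakbias} it contributes $O(2^{-k\alpha}h^{s+1})$, which is summable in $k$.\qed

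\subsection{Proof of Lemma~\ref{lem:var}}
The vector $\nabla v_n(y)-\bbE\nabla v_n(y)$ is the centered average of the variables $\Theta_y^h(Y_i)$, where
\[
\Theta_y^h(z)=\int\Theta_y(\exp_zha)K_z(a)\,da,\qquad|\Theta^h_y(z)|\lesssim(h+\dist(y,z))^{1-d}.
\]
Note that $nh^d\to\infty$ and $n\sigma^2\to\infty$. Integrating the last bound gives, for $r>2$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\bbE|\Theta_y^h(Y_1)|\lesssim1,\qquad\bbE|\Theta_y^h(Y_1)|^2\lesssim n\sigma^2,\\
n^{1-r}\bbE|\Theta^h_y(Y_1)|^r\lesssim(nh^d)^{1-r/2}\sigma^r=o(\sigma^r).
\end{gathered}
\end{equation}

\noindent\textbf{Parts (i) and (ii).} Let $\Gamma$ be the fundamental solution of $-\dv(A(y)\nabla\,\cdot)$ on $T_yM$. Suppose first that $d\geq3$. By Lemma~\ref{lem:green}(iii),
\[
h^{d-1}\Theta_y^h(\exp_yhb)\to-\int\nabla\Gamma(b+a)K_y(a)\,da.
\]
The left side is bounded by $C(1+|b|)^{1-d}$, which is square integrable. Dominated convergence and Plancherel's identity give
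\[
h^{d-2}\,\bbE\big[\Theta_y^h(Y_1)^{\otimes2}\big]\to q(y)\int\xi\xi^\top\frac{|\calF[K_y](\xi)|^2}{4\pi^2\langle A\xi,\xi\rangle^2}\,d\xi.
\]

Now let $d=2$, and fix a large $\lambda$. The regions $\dist(y,Y_1)\leq\lambda h$ and $\dist(y,Y_1)\geq1/\lambda$ contribute $O(\log\lambda)$ to the second moment. For $\lambda h\leq|b|\leq1/\lambda$, Lemma~\ref{lem:green} gives $|\Theta_y^h(\exp_yb)+\nabla\Gamma(b)|\leq\epsilon(\lambda)/|b|$, with $\epsilon(\lambda)\to0$ as $\lambda\to\infty$. Moreover
\[
\nabla\Gamma(b)=-\frac{A^{-1}b}{2\pi\sqrt{\det A}\,\langle A^{-1}b,b\rangle}.
\]
Substituting $b=A^{1/2}b'$, we obtain
\[
\frac{\bbE[\Theta_y^h(Y_1)^{\otimes2}]}{\log(1/h)}\to\frac{q(y)A^{-1}}{4\pi\sqrt{\det A}}.
\]

Both limits are uniform in $y$, because Lemma~\ref{lem:green} is. The means are negligible by \eqref{eq:moments}, so the covariance converges as claimed. Expanding the fourth moment of an i.i.d.\ sum and using \eqref{eq:moments} with $r=4$ completes (i). For $y\neq y'$ we have $\bbE|\Theta_y^h(Y_1)||\Theta^h_{y'}(Y_1)|=O(1)=o(n\sigma^2)$, so cross-covariances vanish in the limit. The last line of \eqref{eq:moments} is Lyapunov's condition, and (ii) follows.

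\smallskip\noindent\textbf{Part (iii).} We may take $r>d/\beta$. By Rosenthal's inequality, \eqref{eq:moments} and Lemma~\ref{lem:bias}, $\sup_y\bbE|\nabla v_n(y)|^r\lesssim\sigma^r$. The summands of $\hat q_n$ and of $h\nabla\hat q_n$ are $O(h^{-d})$ and are supported within distance $Ch$ of $Y_i$. So Rosenthal's inequality also bounds the $r$th moments of $\hat q_n-q_h$ and $h\nabla(\hat q_n-q_h)$ at each point by $C(nh^d)^{-r/2}\lesssim(\sigma/h)^r$. By Morrey's inequality at scale $h$, the variables
\[
Z(z)=\fint_{B(z,4h)}|\nabla v_n|+h\sup_{B(z,4h)}|\hat q_n-q|
\]
then satisfy $\sup_z\bbE Z(z)^r\lesssim\sigma^r$. Let $z$ range over a maximal $h$-separated set. By \eqref{eq:schauder2},
\[
N_n(y)^r\lesssim\sum_zZ(z)^r\big(1+\dist(y,z)/h\big)^{-\beta r}.
\]
The sum of the weights is bounded because $\beta r>d$.

\smallskip\noindent\textbf{Part (iv).} Given $\epsilon>0$, there are finitely many Laplace eigenfunctions $\phi_k$ such that
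\[
\|v_n\|_{L^2}^2\leq\epsilon\|\nabla v_n\|_{L^2}^2+\sum_k\Big(\int v_n\phi_k\Big)^2.
\]
The variable $\int v_n\phi_k=\int(\hat q_n-q)L_A^{-1}\phi_k$ has variance $O(1/n)=o(\sigma^2)$. Its mean is $o(\sigma)$ by \eqref{eq:weakbias}. Now use (iii) and let $\epsilon\to0$.\qed

\section{Transport Near the Singular Set}\label{sec:global}

The goal of this section is the $L^2$ form of Theorem~\ref{thm:lin}.

\begin{proposition}\label{prop:L2}
For every compact $\calK\subset\calR'$, we have $\|w_n\|_{L^2(\calK)}=O_p(\sigma_n)$. Suppose in addition that $h_n^{s+1}=o(\sigma_n)$ or that $\calR=M$. If $A$ is admissible and equals $qH^{-1}$ near $\calK$, then
\[
\|w_n-H^{-1}\nabla v_n\|_{L^2(\calK)}=o_p(\sigma_n).
\]
\end{proposition}

We study the excess cost
\[
\calE_n=\int D_0(x,\hat T_n(x))\,dP(x),
\]
defined on $\Omega_n$. Since $D_0-c$ is a function of $x$ plus a function of $y$, $\calE_n$ is the minimum of $\int D_0\,d\pi$ over all couplings $\pi$ of $P$ and $\hat Q_n$.

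Fix finitely many charts onto Euclidean balls, such that the concentric balls of half the radius cover $M$. Choose $C_1$ so that $c(x,\cdot)-C_1|\cdot|^2$ is concave in each chart, for all $x$. Then $f=\psi_0+C_1|\cdot|^2$ is convex. For $y\in\calR'$, the function $D_0(S_0y,\cdot)$ is $f$ plus a concave function, and it vanishes at $y$ together with its gradient. Hence
\begin{equation}\label{eq:bregman}
D_0(S_0y,y+a)\leq\calB(y,a):=f(y+a)-f(y)-\langle\nabla f(y),a\rangle.
\end{equation}
Let $\sfH=\nabla^2\psi_0+C_2I\,dy$, where $\nabla^2\psi_0$ is the distributional Riemannian Hessian. In each chart, $\sfH$ differs from the Euclidean Hessian measure $D^2f$ by a bounded density. We take $C_2$ so large that $\sfH\succeq D^2f$ in every chart, and that the finite measure $\sfm=\tr\sfH$ dominates volume.

For $0<R\leq\operatorname{diam}M$, $y\in\calR'\cap B(z,3R)$ and $y'\in B(z,3R)$, we have
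\begin{equation}\label{eq:rough}
D_0(S_0y,y')\lesssim R^{2-d}\,\sfm(B(z,CR)).
\end{equation}
For small $R$ this follows from \eqref{eq:bregman} and \eqref{eq:convex2}. For other $R$ it holds because $D_0$ is bounded.

\subsection{An Upper Bound on the Excess Cost}

\begin{lemma}\label{lem:upper}
We have $\bbE[\calE_n1_{\Omega_n}]=O(\sigma_n^2)$. Moreover, let $A$ be admissible, let $U\Subset\calR'$ be open, and set
\[
\Delta_n=\Big(\calE_n-\frac12\int_U|W_n|_H^2\,dQ\Big)_+1_{\Omega_n}.
\]
If $h_n^{s+1}=o(\sigma_n)$ or $U=M$, then
\[
\limsup_n\sigma_n^{-2}\,\bbE\Delta_n\leq C_0\int_{M\setminus U}\langle\sfC_A,d\sfH\rangle,
\]
where $C_0$ depends on neither $A$ nor $U$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A coupling.} We work on $\Omega_n$. Let $j=A\nabla v_n$, $q_t=(1-t)q+t\hat q_n$ and $q_*=\min q$. Then $\partial_tq_t+\dv j=0$ and $q_t\geq(1-t)q_*$. In particular $\int_0^1\int|j/q_t|^{3/2}q_t<\infty$. We apply the superposition principle \citep[Theorem 8.2.1]{ags} in the ambient Euclidean space. It gives a probability measure $\eta$ on absolutely continuous paths in $M$ such that
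\[
\dot\gamma_t=j(\gamma_t)/q_t(\gamma_t)\ \text{ for a.e.\ }t,\qquad\gamma_t\text{ has density }q_t.
\]
Therefore $\calE_n\leq\int D_0(S_0\gamma_0,\gamma_1)\,d\eta$. We will bound this integral by measurable functions of the sample, so we do not need $\eta$ to depend measurably on the sample.

Let $r(\gamma)=\max_t\dist(\gamma_0,\gamma_t)$. Fix $\lambda\geq1$, and call $\gamma$ \emph{short} if $r(\gamma)\leq\lambda\sigma$ and \emph{long} otherwise. We take $n$ so large that $\lambda\sigma<h$.

\smallskip\noindent\textbf{Step 2: Long paths.} Let $R\geq\sigma$, $z\in M$ and $J=\sup_{B(z,2R)}|j|$. Inside $B(z,2R)$, paths have speed at most $J/((1-t)q_*)$. Up to time $t_1=1-e^{-q_*R/(2J)}$, a path thus travels a length at most $R/2$ in that ball.

Suppose $\gamma_0\in B(z,R)$ and $r(\gamma)>R$. Then $\gamma$ must travel a length at least $R/2$ in $B(z,2R)$ during $[t_1,1]$. The $\eta$-mean of this length is $(1-t_1)\int_{B(z,2R)}|j|$. By Markov's inequality,
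\[
\eta\{\gamma_0\in B(z,R),\ r(\gamma)>R\}\lesssim R^d\,\frac JR\,e^{-q_*R/(2J)}\lesssim R^d(J/R)^4.
\]
Now $J\lesssim N_n(z)(1+R/h)^\beta$, $4\beta\leq1$ and $h\geq\sigma$. So Lemma~\ref{lem:var}(iii) gives $\bbE(J/R)^4\lesssim(\sigma/R)^3$.

Apply \eqref{eq:rough} to the paths with $R<r(\gamma)\leq2R$, and sum over $z$ in a maximal $R$-separated set. The expected cost of these paths is at most $CR^2(\sigma/R)^3\sfm(M)$. Summing over $R=2^k\lambda\sigma$, the expected cost of all long paths is at most $C_A\sigma^2/\lambda$.

By \eqref{eq:rough} with $R=\lambda\sigma$, the short paths cost at most $C\lambda^2\sigma^2$. This proves the first assertion.

\smallskip\noindent\textbf{Step 3: Short paths starting in $U$.} A short path from $y$ satisfies
\begin{equation}\label{eq:short}
|\gamma_1-y-W_n(y)|\leq e_n(y):=C_{A,\lambda}N_n(y)\big[(\sigma/h)^\beta+N_n(y)/h\big],
\end{equation}
both in our fixed charts and in normal coordinates at $y$. Indeed, along the path,
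\begin{align*}
|j(\gamma_t)-j(y)|&\leq C_{A,\lambda}N_n(y)(\sigma/h)^\beta,\\
|q_t(\gamma_t)-q(y)|&\leq N_n(y)/h+C_\lambda(\sigma/h)^\beta.
\end{align*}
If $N_n(y)/h\leq q_*/2$, then $q_t(\gamma_t)\geq q_*/2$, and \eqref{eq:short} follows by integrating the velocity. Otherwise $\lambda\sigma<h\lesssim N_n(y)$, so the left side of \eqref{eq:short} is $\lesssim N_n(y)\lesssim N_n(y)^2/h$.

By Lemma~\ref{lem:var}(iii), $\sup_y\bbE e_n(y)^4=o(\sigma^4)$. By \eqref{eq:taylor}, the short paths starting in $U$ therefore cost at most $\frac12\int_U|W_n|_H^2\,dQ$ plus a nonnegative term of expectation $o(\sigma^2)$.

\smallskip\noindent\textbf{Step 4: Short paths starting outside $U$.} This step is empty if $U=M$, so assume $h^{s+1}=o(\sigma)$. Then $\|\bbE W_n\|_\infty=o(\sigma)$ by Lemma~\ref{lem:bias}.

Work in one chart, and intersect $M\setminus U$ with its closed half-radius ball. Cut this compact set into pieces using the closed cubes of a fine grid. For a piece $Z$, let $\theta_1,\dots,\theta_d$ be a Euclidean orthonormal eigenbasis of the matrix $\sfC_A$ at some point of $Z$. Given $\epsilon>0$, set
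\[
\tau_k^2=\epsilon+\sup_Z\langle\sfC_A\theta_k,\theta_k\rangle,\qquad X_k(y)=\min\big\{|\langle W_n(y),\theta_k\rangle|+e_n(y),\ C\lambda\sigma\big\}.
\]
A short path from $y\in Z$ has $|\langle\gamma_1-y,\theta_k\rangle|\leq X_k(y)$. By Lemma~\ref{lem:var}(i), $\sup_{y\in Z}\bbE X_k(y)^4\leq(2\tau_k\sigma)^4$ for large $n$.

The function $\calB(y,\cdot)$ is convex, nonnegative and nondecreasing along rays from the origin. By \eqref{eq:bregman}, the path thus costs at most $\sum_{k,\pm}\calB(y,\pm d\,X_k(y)\theta_k)$. By Markov's inequality,
\[
\bbE\,\calB\big(y,\pm d\,X_k(y)\theta_k\big)\leq C\sum_{l=0}^{l_0}2^{-4l}\,\calB\big(y,\pm d\,2^l\tau_k\sigma\theta_k\big).
\]
Here $C$ is universal, and $l_0$ does not depend on $n$ because $X_k\leq C\lambda\sigma$.

On each line in direction $\theta_k$, $\calB(y,t\theta_k)$ is at most $|t|$ times the mass of the second derivative of $f$ on the segment $[y,y+t\theta_k]$. By Fubini's theorem,
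\[
\int_Z\calB(y,t\theta_k)\,dy\leq t^2\,\partial^2_{\theta_k}f\big(\{\dist(\cdot,Z)\leq|t|\}\big),
\]
where the distance is Euclidean. Since $Z$ is compact, the expected cost of the short paths from $Z$ is at most
\[
C\sigma^2\sum_k\tau_k^2\,\partial^2_{\theta_k}f(Z)+o(\sigma^2),
\]
with $C$ depending only on $d$ and $\max q$. Each point lies in at most $2^d$ pieces, and $\sfC_A$ is continuous. Sum over the pieces and the charts, let $\epsilon$ and the mesh tend to zero, and use $D^2f\preceq\sfH$. We find that the short paths starting outside $U$ have expected cost at most
\[
C_0\sigma^2\int_{M\setminus U}\langle\sfC_A,d\sfH\rangle+o(\sigma^2).
\]
Adding Steps 2--4 and letting $\lambda\to\infty$ proves the lemma.
\end{proof}

\subsection{Choice of the Coefficient Field}
For $A=I$, the integral in Lemma~\ref{lem:upper} need not become small as $U$ grows, because $\sfH$ may charge the singular set. The next lemma removes this contribution.

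\begin{lemma}\label{lem:choice}
Let $\calK\subset\calR'$ be compact and $\epsilon>0$. There are an open set $U$ with $\calK\subset U\Subset\calR'$ and $|\partial U|=0$, and an admissible $A$ equal to $qH^{-1}$ on $U$, such that
\[
\int_{M\setminus U}\langle\sfC_A,d\sfH\rangle\leq\epsilon.
\]
If $\calR=M$, one may take $U=M$.
\end{lemma}

\begin{proof}
If $\calR=M$, then $\calR'$ is open and compact, so it equals $M$ and we take $A=qH^{-1}$.

In general, let $\mathcal S=M\setminus\calR'$. The theorem of \citet{alberti} states that the singular part of the derivative of a $BV$ map has a density of rank one, almost everywhere with respect to its total variation. Apply it to $\nabla f$ in each chart. Since $\mathcal S$ is null and $\sfH$ is symmetric and nonnegative, we get $\sfH=\nu\nu^\top\sfm$ on $\mathcal S$ for a Borel unit vector field $\nu$.

For $0<\kappa<1$, let $A_\kappa=I-(1-\kappa)\nu\nu^\top$ on $\mathcal S$ and $A_\kappa=I$ on $\calR'$. Formula \eqref{eq:CA} makes sense for this Borel field. Let $y\in\mathcal S$. If $d=2$, then $\langle\sfC_{A_\kappa}\nu,\nu\rangle=\sqrt\kappa/(4\pi q)$. If $d\geq3$, write $\xi=\xi_1\nu+\xi'$ with $\xi'\perp\nu$. Then
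\[
\langle\sfC_{A_\kappa}\nu,\nu\rangle=\frac1{4\pi^2q}\int\frac{\kappa^2\xi_1^2}{(\kappa\xi_1^2+|\xi'|^2)^2}\,|\calF[K_y](\xi)|^2\,d\xi.
\]
The fraction under the integral is at most $|\xi|^{-2}$, and it tends to zero with $\kappa$ when $\xi'\neq0$. In both cases, dominated convergence lets us fix $\kappa$ with $\int_{\mathcal S}\langle\sfC_{A_\kappa},d\sfH\rangle\leq\epsilon/3$.

Next let $U\supset\calK$ be a finite union of small balls compactly contained in $\calR'$, chosen so that $\int_{\calR'\setminus U}\langle\sfC_I,d\sfH\rangle\leq\epsilon/3$. We have $\sfm(\partial U)=0$, since $\sfm$ is absolutely continuous on $\calR'$.

By Lusin's theorem and smoothing, there are smooth symmetric fields $A^{(k)}$ with eigenvalues in $[\kappa/2,2]$ which converge to $A_\kappa$ $\sfm$-almost everywhere. Take smooth cutoffs $0\leq\chi_k\leq1$, equal to one on $U$, whose supports are compact subsets of $\calR'$ decreasing to $\bar U$. The fields
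\[
\chi_kqH^{-1}+(1-\chi_k)A^{(k)}
\]
are admissible, and their eigenvalues lie in a fixed compact subset of $(0,\infty)$. They converge to $A_\kappa$ $\sfm$-almost everywhere on $M\setminus U$. By dominated convergence, they have the required property for large $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:L2}}
For $1$-Lipschitz $g$ we have $|\int g(\hat q_n-q)|\lesssim\|\nabla v_n\|_{L^1}=O_p(\sigma)$. So $\hat Q_n\to Q$ weakly in probability, and Lemma~\ref{lem:consistency} applies in probability. For open $U'\Subset\calR'$, it gives $\sup_{U'}|w_n|=o_p(1)$. Since $D_0\geq0$, \eqref{eq:taylor} and Lemma~\ref{lem:upper} yield
\begin{equation}\label{eq:lower}
\int_{U'}|w_n|_H^2\,dQ\leq2\calE_n+o_p(\sigma^2)=O_p(\sigma^2).
\end{equation}
This proves the first claim.

The second claim does not depend on the choice of $A$, in the following sense. If two admissible fields agree near $\calK$, the difference of the corresponding functions $v_n$ solves the homogeneous equation there. By \eqref{eq:schauder1} and Lemma~\ref{lem:var}(iv), its gradient is $o_p(\sigma)$ uniformly on $\calK$.

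Fix $\epsilon>0$, take $U$ and $A$ from Lemma~\ref{lem:choice}, and fix $U'$ with $U\Subset U'\Subset\calR'$. Let $\chi\in\calC_c^\infty(U')$ satisfy $0\leq\chi\leq1$ and $\chi=1$ on $U$. Put $g=\chi v_n$ and $V_n=H^{-1}\nabla g$, so that $V_n=W_n$ on $U$.

With probability tending to one, all mass sent by $\hat T_n$ into $\supp\chi$ comes from $S_0(U')$. On that event,
\[
\int\langle V_n,W_n\rangle_H\,dQ=\int g\,(\hat q_n-q)=\int_{U'}\big[g(\exp_yw_n(y))-g(y)\big]\,dQ(y).
\]
By the definition of $N_n$, the last integrand differs from $\langle V_n,w_n\rangle_H$ by at most
\[
Ch^{-\beta}N_n(y)|w_n(y)|^{1+\beta}+C\|v_n\|_\infty|w_n(y)|^2.
\]
Here $\|v_n\|_\infty\lesssim\|\nabla v_n\|_{L^{2d}}=O_p(\sigma)$. By H\"older's inequality, Lemma~\ref{lem:var}(iii) and \eqref{eq:lower}, the integral of this error is $O_p(\sigma^2(\sigma/h)^\beta+\sigma^3)$. Therefore
\[
\int\langle V_n,w_n\rangle_H\,dQ=\int\langle V_n,W_n\rangle_H\,dQ+o_p(\sigma^2).
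\]

Now expand $\int_{U'}|w_n-V_n|_H^2\,dQ$. Use this identity, \eqref{eq:lower}, and the bound $2\calE_n\leq\int_U|W_n|_H^2\,dQ+2\Delta_n$. The integrals over $U$ cancel, leaving
\[
\int_U|w_n-W_n|_H^2\,dQ\leq2\Delta_n+\int_{\supp\chi\setminus U}\big(|V_n|_H^2+2|V_n|_H|W_n|_H\big)\,dQ+o_p(\sigma^2).
\]
We have $\nabla g=\chi\nabla v_n+v_n\nabla\chi$. By Lemma~\ref{lem:var}(iii)--(iv), the last integral has expectation at most $C|\supp\chi\setminus U|\,\sigma^2+o(\sigma^2)$, with $C$ independent of $\chi$. Since $|\partial U|=0$, we can choose $\chi$ so that $C|\supp\chi\setminus U|\leq\epsilon$.

Return to the field $A$ in the statement of the proposition. By Lemma~\ref{lem:upper}, we have shown that $\int_\calK|w_n-H^{-1}\nabla v_n|_H^2\,dQ$ is at most $o_p(\sigma^2)$ plus a nonnegative variable of expectation at most $(2C_0+1)\epsilon\sigma^2+o(\sigma^2)$. Since $\epsilon$ is arbitrary, Markov's inequality completes the proof.\qed

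\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:lin} and Proposition~\ref{prop:rate}}
Choose a chart centered at $y$ and a ball $B$ as in Section~\ref{sec:local}. By Proposition~\ref{prop:L2} and Lemma~\ref{lem:var}(iii), the first quantity in \eqref{eq:localhyp} is $O_p(\sigma)$. The second is at most
\[
CN_n(y)h^{-\beta}=O_p\big(\sigma^{1-\beta}(\sigma/h)^\beta\big)=o_p(\sigma^{1-\beta}).
\]
Also $\hat Q_n\to Q$ weakly in probability. Under the hypotheses of Theorem~\ref{thm:lin}, we have in addition $\|Hw_n-\nabla v_n\|_{L^2(B)}=o_p(\sigma)$. The two definitions of $w_n$ differ by $O(|w_n|^2)$, which affects none of these bounds.

Given $\epsilon>0$, there are thus events $\Omega_n'\subset\Omega_n$, of probability at least $1-\epsilon$ for large $n$, on which all these bounds hold with deterministic constants and rates. Proposition~\ref{prop:local} applies to every sequence of outcomes chosen from the $\Omega_n'$, so its conclusion holds uniformly on these events. Hence $|H(y)w_n(y)-\nabla v_n(y)|$ is $O_p(\sigma)$ in general, and $o_p(\sigma)$ under the hypotheses of Theorem~\ref{thm:lin}. As $\nabla v_n(y)=O_p(\sigma)$, both results follow.\qed

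\subsection{Proof of Theorem~\ref{thm:clt}}
Given distinct regular points $x_j$, let $y_j=T_0(x_j)$. Choose an admissible $A$ which equals $qH^{-1}$ near each $y_j$. Theorem~\ref{thm:lin} gives $w_n(y_j)=W_n(y_j)+o_p(\sigma)$, and Lemma~\ref{lem:bias} gives $\bbE W_n(y_j)=o(\sigma)$. By Lemma~\ref{lem:var}(ii), the vectors $w_n(y_j)/\sigma$ converge to independent $N(0,\sfC_A(y_j))$ vectors.

Insert $A=qH^{-1}$ in \eqref{eq:CA}, and for $d\geq3$ replace $\xi$ by $H\xi$. This shows that $\sfC_A(y_j)=\Sigma(x_j)$. Positive definiteness is clear for $d=2$. For $d\geq3$ it holds because $\calF[K_y]$ does not vanish near the origin.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
(i) The probability that $\hat D_n(x,\cdot)$ has more than one zero does not depend on $x$, by translation invariance. It is therefore zero, by Fubini's theorem. So the law of $w_n(x)$ does not depend on $x$, and $\bbE|w_n(x)|^2$ is the mean squared $2$-Wasserstein distance from $Q$ to $\hat Q_n$. For the empirical measure, this mean is $O(n^{-2/d})$ \citep{ledoux}. Smoothing moves mass by at most $Ch$. Hence
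\[
\sigma^{-2}\,\bbE|w_n(x)|^2\leq C\big((nh^d)^{1-2/d}+nh^d\big).
\]
If \eqref{eq:clt} held, the lower limit of the left side would be at least $\tr\Sigma(x)>0$. This is impossible when $\liminf nh^d$ is small enough.

(ii) Let $\phi$ be a $1$-periodic function which is smooth off $\mathbb Z$ and equals $|t|^{s+1}$ near zero. Let $p(y)=q(y)=1+\kappa\phi'(y_1)$, with $\kappa>0$ small. Then $T_0$ is the identity, $\calR=M$ and $H=I$. If $nh^{d+2s}\to\theta\in(0,\infty)$, then Condition H holds and $h^{s+1}/\sigma\to\sqrt\theta$. So Theorem~\ref{thm:lin} applies with $A=qI$.

Put $\phi_h(t)=\int\phi(t-ha_1)K(a)\,da$. The function $\bar v=\bbE v_n$ depends only on $y_1$, and
\[
q\bar v'=-\kappa(\phi_h-\phi)+c_h,\qquad c_h\int_0^1\frac1q=\kappa\int_0^1\frac{\phi_h-\phi}q.
\]
By the moment conditions, $h^{-s-1}(\phi_h-\phi)$ is bounded and tends to zero off $\mathbb Z$. Thus $c_h=o(h^{s+1})$. At the origin, $\phi_h-\phi=m_Kh^{s+1}$ and $q=1$. By Lemma~\ref{lem:var}(ii), $w_n(0)/\sigma$ converges to a Gaussian vector whose first coordinate has mean $-\kappa m_K\sqrt\theta\neq0$.\qed

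\section{Discussion}\label{sec:disc}

\citet[Section 6]{manole} report that their constant-coefficient approximation has an error of leading order when $d=2$. Theorem~\ref{thm:clt} shows that the planar limit is nevertheless local. The variance is spread evenly over about $\log(1/h)$ dyadic scales. By Lemma~\ref{lem:green}(iii), freezing the coefficients reaches any given relative accuracy on all but boundedly many of them.

Our results say nothing about the law of $\hat T_n(x)$ at a singular point $x$, and we have not treated manifolds with boundary. Proposition~\ref{prop:sharp} concerns $d\geq3$ only, and it does not identify a limit when $nh^d$ tends to a positive constant. We do not claim that the condition $\sigma_n=o(h_n)$ is necessary when $d=2$.

\appendix

\section{Background on Elliptic PDE and Convex Functions}

\subsection{Standard Estimates}
Let $A$ be admissible, and write $B_r=B(y,r)$ with $r$ small. If $L_Av=f$ weakly in $B_{2r}$, the local boundedness and Schauder estimates \citep[Chapter 8]{gt} give
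\begin{equation}\label{eq:schauder1}
\|v\|_{L^\infty(B_r)}+r\|\nabla v\|_{L^\infty(B_r)}+r^{1+\alpha}[\nabla v]_{\alpha,B_r}\lesssim\fint_{B_{2r}}|v|+r^2\|f\|_{L^\infty(B_{2r})}.
\end{equation}
Subtracting the mean of $v$ and using the Poincar\'e inequality,
\begin{equation}\label{eq:schauder2}
\|\nabla v\|_{L^\infty(B_r)}+r^\alpha[\nabla v]_{\alpha,B_r}\lesssim\fint_{B_{2r}}|\nabla v|+r\|f\|_{L^\infty(B_{2r})}.
\end{equation}
The $W^{1,4}$ estimate for continuous coefficients \citep[Chapter 7]{gm} and the Sobolev embedding give
\begin{equation}\label{eq:cz}
\|\nabla L_A^{-1}f\|_{L^4(M)}\lesssim\|f\|_{L^t(M)},\qquad\frac1t=\frac14+\frac1d.
\end{equation}

Now let $f$ be convex on a Euclidean ball $B_{2r}$, and let $\xi,\xi'$ be subgradients at points of $B_r$. Then
\begin{align}
|\xi|&\lesssim\fint_{B_{2r}}|\nabla f|,\label{eq:convex1}\\
|\xi-\xi'|&\lesssim r^{1-d}\,\Delta f(B_{2r}).\label{eq:convex2}
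\end{align}
Indeed, $|\xi|\lesssim r^{-1}\fint_{B_{2r}}|f|$ by \citet[Section 6.3]{eg}. Subtracting a constant and applying the Poincar\'e inequality gives \eqref{eq:convex1}. Subtracting a linear function and applying the Poincar\'e inequality for $BV$ maps to $\nabla f$ then gives \eqref{eq:convex2}.

\subsection{The Gradient of the Green's Function}
Bounds of the following type are classical \citep{gw}. We give a proof which covers closed manifolds and $d=2$.

\begin{lemma}\label{lem:green}
Let $A$ be admissible. The following hold uniformly in $y\in M$.
\begin{enumerate}
\item[(i)] Let $E$ be a smooth vector field supported in $B(y,\ell)$, with $\ell$ small and $|E|+\ell|\nabla E|\lesssim\ell^{-d}$. Let $g=L_A^{-1}[-\dv E]$. Then for all $z$, with $R=\ell+\dist(y,z)$,
\begin{equation}\label{eq:green}
|g(z)|+R|\nabla g(z)|+R^{1+\alpha}[\nabla g]_{\alpha,B(z,R/2)}\lesssim R^{1-d}.
\end{equation}
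\item[(ii)] There is $\Theta_y:M\setminus\{y\}\to T_yM$, satisfying \eqref{eq:green} with $\ell=0$, such that $\nabla L_A^{-1}f(y)=\int\Theta_yf$ for all bounded $f$.
\item[(iii)] Let $\Gamma$ be the fundamental solution of $-\dv(A(y)\nabla\,\cdot)$ on $T_yM$. As $r\to0$, $r^{d-1}\Theta_y(\exp_yra)\to-\nabla\Gamma(a)$, locally uniformly in $a\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|f|\leq1$ be supported in a ball of radius $r$. By \eqref{eq:cz}, $\|\nabla L_A^{-1}f\|_{L^4}\lesssim r^{1+d/4}$. By \eqref{eq:schauder2} at scale $r$, $\|\nabla L_A^{-1}f\|_\infty\lesssim r$. Since
\begin{equation}\label{eq:duality}
\int gf=\int\langle E,\nabla L_A^{-1}f\rangle,
\end{equation}
the integral of $|g|$ over any ball of radius $r$ is $O(r)$. We also have $|\dv E|\lesssim R^{-d-1}$ pointwise. Part (i) follows from \eqref{eq:schauder1} on balls of radius comparable to $R$.

For (ii), let $\ell\to0$ with $E$ converging to a unit vector times $\delta_y$. By (i), a subsequence of the functions $g$ converges in $\calC^1_{\rm loc}(M\setminus\{y\})$ and in $L^1(M)$. Passing to the limit in \eqref{eq:duality} gives the corresponding component of $\Theta_y$.

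For (iii), let $y_k\to y$ and $r_k\to0$, and use normal coordinates at $y_k$ with convergent frames. Given $f\in\calC_c^\infty(\bbR^d)$, let
\[
V_k(a)=r_k^{-2}\,L_A^{-1}[f(\cdot/r_k)](r_ka).
\]
By \eqref{eq:cz} and \eqref{eq:schauder2}, $\nabla V_k$ is bounded in $L^4$ and in $\calC^\alpha_{\rm loc}$. Any limit $\nabla V$ lies in $L^4(\bbR^d)$ and solves $-\dv(A(y)\nabla V)=f$. By Liouville's theorem, $\nabla V=\nabla\Gamma\star f$. Evaluating at the origin,
\[
\int r_k^{d-1}\Theta_{y_k}(\exp_{y_k}r_ka)f(a)\,da\to-\int\nabla\Gamma(a)f(a)\,da.
\]
By (ii), the rescaled kernels are locally bounded and equicontinuous away from the origin. So they converge locally uniformly there.
\end{proof}

\end{document}
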